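# Adaptation to an Unknown Singular Dominating Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a probability measure on $\mathbb R$ can be estimated in total variation when it has a density only with respect to an unknown self-similar measure. The answer depends on the arithmetic of the contraction ratios. Under a Diophantine condition, the self-similar measure is recovered exactly from finitely many observations. One estimator is then efficient in the bounded Lipschitz metric and adapts, at the minimax rate in total variation, to both the dominating measure and the smoothness of the density. If the ratios are powers of a single number, as for the Cantor distribution, an unknown location already makes every estimator singular to the truth, for almost every location. For algebraic ratios these two cases are exhaustive.

Key words: adaptive estimation, total variation loss, bounded Lipschitz metric, undominated model, self-similar measure, renewal theory.

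2020 Mathematics Subject Classification: primary 62G07; secondary 28A80, 60K05.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathbb R$, and let $P_n$ be their empirical measure. An estimator of $P$ with values in the space $M(\mathbb R)$ of finite signed measures can be judged by the norm $\|\nu\|_{TV}=|\nu|(\mathbb R)$, or by the weaker metric

$$\beta(\nu,\nu')=\sup_{f\in\mathcal F_{BL}}\Big|\int f\,d(\nu-\nu')\Big|,\qquad \mathcal F_{BL}=\{f:\|f\|_\infty+\mathrm{Lip}(f)\le1\}.$$

Giné and Nickl [9] constructed an estimator that does well in both. Given a moment bound, it is efficient for $\beta$ whether or not $P$ has a Lebesgue density. If there is a density, it also converges in norm at the rate that is optimal for the unknown smoothness.

Their weak conclusion involves no dominating measure, while their strong conclusion concerns one subspace $L^1(dx)$ of $M(\mathbb R)$, chosen in advance. There are uncountably many other, mutually singular, subspaces $L^1(\mu)$. Can the estimator adapt to $\mu$ as it adapts to smoothness?

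Some restriction is needed, since Devroye and Györfi [4] showed that no estimator is consistent in norm for all $P$. We take the classical continuous singular laws, the self-similar measures without overlaps, and leave all their parameters unknown. Two examples illustrate the answer.

* Keep $[0,1/3]$ and $[2/3,1]$ out of $[0,1]$, give each half the mass, and iterate. Shift the resulting Cantor distribution by an unknown $\theta$. For almost every $\theta$, any given probability-valued estimator has the maximal loss $2$, almost surely and at every sample size.
* Keep $[0,1/3]$ and $[1/2,1]$ instead. Now there is an estimator that eventually *equals* $P$, although it is told neither the shift, nor the intervals, nor their number, nor their masses. Smooth densities with respect to this measure can be estimated at the same rate as if the measure were known.

The closest positive result is that of Barron, Györfi and van der Meulen [2], who obtain consistency in norm when the nonatomic part of $P$ has a known dominating measure. Saha and Ramdas [15] give rates for a Lebesgue density in the presence of unknown atoms. Sriperumbudur [16] extends [9] to $\mathbb R^d$ and kernel metrics, again with Lebesgue densities for the strong loss. Berenfeld and Hoffmann [3] estimate densities on an unknown manifold, but in pointwise loss. Labouriau [12] shows that the Cantor location family is undominated. That alone does not prevent consistency, as the second example shows. We know of no earlier consistency result in norm over unknown self-similar measures.

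Several ideas come from elsewhere. Constraining the estimator to a small $\beta$-ball around $P_n$ is taken from [9], and we combine it with the reweighted histograms of [2] and the selection rule of Yatracos [17]. Our negative result develops the observation in [4] that a finite sample leaves infinitely many digit positions uninformative. The distinction between lattice and non-lattice ratios is familiar from Lalley's [13] use of renewal theory for fractals. Li and Sahlsten [14] use the same Diophantine condition as we do to obtain Fourier decay.

## 2. ADAPTATION TO AN UNKNOWN SINGULAR DOMINATING MEASURE

### 2.1. Basic Setup

We write $\|\cdot\|$ for $\|\cdot\|_{TV}$ and $\nu_\theta=\nu*\delta_\theta$ for the translate of $\nu$. Estimators are measurable kernels. Put
$$S(P)=\sum_{j\in\mathbb Z}P([j,j+1))^{1/2}.$$
By Giné and Zinn [10], $\sqrt n(P_n-P)$ converges in law in $\ell^\infty(\mathcal F_{BL})$ to a tight $P$-Brownian bridge $G_P$ if and only if $S(P)<\infty$.

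For $t>0$ and $d=\lceil t\rceil-1$, the norm $\|f\|_{C^t}$ is the sum of $\|D^if\|_\infty$, $0\le i\le d$, and the $(t-d)$-Hölder constant of $D^df$. For integer $t$, $\mathcal W_1^t(\mathbb R)$ is the $L^1$-Sobolev space. The positive constants $c,C$ may change from line to line.

For $m\ge2$ let
$$A_m=\{a\in\mathbb R^{2m}:a_1<a_2\le a_3<a_4\le\dots\le a_{2m-1}<a_{2m}\}.$$
Given $a\in A_m$, let $J=[a_1,a_{2m}]$, let $\phi_i$ be the increasing affine map of $J$ onto $[a_{2i-1},a_{2i}]$, and let $r_i$ be its slope. For a word $w=w_1\dots w_k$ in the letters $1,\dots,m$, of length $|w|=k$, set
$$\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_k},\qquad J_w=\phi_w(J),\qquad r_w=r_{w_1}\cdots r_{w_k}.$$
An infinite word $\omega$, with prefixes $\omega|k$, codes the point $\pi(\omega)\in\bigcap_kJ_{\omega|k}$. Superscripts show the dependence on $a$ when necessary. If $J_{w'}$ meets the interior $J_w^\circ$, then one of $w,w'$ is a prefix of the other.

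Let $p=(p_1,\dots,p_m)$ be a positive probability vector and $p_w=p_{w_1}\cdots p_{w_k}$. The *cascade* $\mu=\mu_{a,p}$ is the law of $\pi(\omega)$ when the letters are i.i.d. with law $p$. It has no atoms, and its restriction to $J_w$ is $p_w\,\mu\circ\phi_w^{-1}$. If $p=r$, it is uniform on $J$. Otherwise it is singular (see (8) below), although its support may be all of $J$.

A *cut* is a finite set $\mathcal W$ of words that contains exactly one prefix of each $\omega$. For every cut and every probability vector $q$ we have $\sum_{w\in\mathcal W}q_w=1$.

The cascade is *lattice* if all the quotients $\log r_i/\log r_j$ are rational. It is *Diophantine* if one such quotient $\lambda$ is neither rational nor a Liouville number, that is, if for some $c>0$ and $\tau\ge1$,

$$|q\lambda-k|\ge cq^{-\tau}\qquad\text{for all integers }q\ge1\text{ and }k.\tag{1}$$

Finally, let $\Sigma(\mu,t,L)$ be the set of probability measures $f\mu$ with $\|f\|_{C^t}\le L$, and let $\alpha=\alpha(\mu,t)$ solve

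$$\sum_{i=1}^mp_i^{1-\alpha}r_i^{t(1-2\alpha)}=1.\tag{2}$$

The left side increases strictly in $\alpha$, is less than $1$ at $0$, and exceeds $1$ at $1/2$. Hence $0<\alpha<1/2$.

### 2.2. The Main Theorems

The estimator is built in three steps, none of which uses information about $P$. Let $n\ge4$ and $n'=\lfloor n/2\rfloor$.

*A list of reference measures.* Lemma 1 below constructs a fixed sequence of Borel maps $\Theta_\iota$, each sending $\mathbb R^{k_\iota}$ to cascade parameters $(a,p)$. Start a list with the standard normal law. At time $i$, append $\delta_{X_i}$ and the cascades with parameters $\Theta_\iota(X_{i-k_\iota+1},\dots,X_i)$, for all $\iota\le i$ with $k_\iota\le i$. Denote the entries by $\nu^1,\nu^2,\dots$, and the list at time $i$ by $\mathcal R_i$.

*Selection.* From $X_1,\dots,X_{n'}$ form the following $O(n^4)$ candidates.

(C1) The measures $f_l\,(\nu^1+\dots+\nu^k)$, $k,l\le n'$, where $(f_l)$ enumerates the step functions with rational values and jump points.

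(C2) The kernel estimators $P_{n'}*K_h^{(d)}$, $1\le d\le n'$, $h\in\{1,2^{-1},\dots,2^{-n'}\}$. Here $K^{(d)}$ is a fixed bounded symmetric kernel of order $d$ supported in $[-1,1]$, and $K_h=h^{-1}K(\cdot/h)$.

(C3) For each cascade $\mu_{a,p}$ in $\mathcal R_{n'}$ and each $t\in\{1/n',2/n',\dots,n'\}$, the projection estimator
$$\sum_{w\in\mathcal W(t,n')}\ \sum_{i=0}^{\lceil t\rceil}(P_{n'}\psi_{w,i})\,\psi_{w,i}\,\mu_{a,p}.$$
Here $\mathcal W(t,n')$ is the cut of shortest prefixes with $p_wr_w^{2t}\le1/n'$. The $\psi_{w,i}$ are the orthonormal polynomials of $\mu_{a,p}|_{J_w}$, set to zero outside $J_w$.

Replace each candidate by its normalized positive part, or by $\nu^1$ if that part vanishes. This at most doubles its distance to $P$. For each pair $Q,Q'$ of candidates take the set $\{dQ/d(Q+Q')>1/2\}$, using jointly measurable versions of the densities, and call the resulting class $\mathcal A$. Let $P_n''$ be the empirical measure of $X_{n'+1},\dots,X_n$. Let $\tilde P$ be the first candidate that minimizes $\max_{A\in\mathcal A}|Q(A)-P_n''(A)|$.

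*Reweighting.* For $h\in\{1,1/2,1/4,\dots\}$, let $\mathcal I_h$ be the partition of $\mathbb R$ into the intervals $[ih,(i+1)h)$, and put
$$\tilde P^h=\sum_{I\in\mathcal I_h}P_n(I)\,\tilde P(\cdot\mid I),$$
where $\tilde P(\cdot\mid I)$ is uniform on $I$ if $\tilde P(I)=0$. Let $\hat h$ be the largest $h$ with
$$\beta(\tilde P^h,P_n)\le\eta_n:=\frac1{\sqrt n\log n}.$$
It exists because $\beta(\tilde P^h,P_n)\le h$. The estimator is the probability measure $\hat P_n=\tilde P^{\hat h}$.

**Theorem 1.** *The estimator $\hat P_n$ has the following properties.*

(a) *If $S(P)<\infty$, then $\sqrt n(\hat P_n-P)\rightsquigarrow G_P$ in $\ell^\infty(\mathcal F_{BL})$.*

(b) *If $P$ is absolutely continuous with respect to a countable sum of point masses, Diophantine cascades and Lebesgue measure, then $\|\hat P_n-P\|\to0$ almost surely.*

(c) *Let $\mu$ be a singular Diophantine cascade, $t>0$, $L>1$, and let $\alpha$ solve (2). There are $c,C>0$, depending on $\mu,t,L$, such that*
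$$cn^{-\alpha}\le\inf_{Q_n}\sup_{P\in\Sigma(\mu,t,L)}E\|Q_n-P\|\le\sup_{P\in\Sigma(\mu,t,L)}E\|\hat P_n-P\|\le Cn^{-\alpha}.$$
*The infimum is over all estimators, including those that use $\mu,t,L$.*

(d) *If $S(P)<\infty$ and $P$ has a Lebesgue density in $\mathcal W_1^t(\mathbb R)$ for an integer $t\ge1$, then $E\|\hat P_n-P\|=O(n^{-t/(2t+1)})$.*

The next theorem isolates the role of the arithmetic condition.

**Theorem 2.** (a) *There is one estimator $\hat\mu_n$ such that, for every singular Diophantine cascade $P$, almost surely $\hat\mu_n=P$ for all large $n$.*

(b) *Let $\mu$ be a singular lattice cascade, and let $(Q_n)$ be any sequence of estimators with values in $M(\mathbb R)$. For Lebesgue-almost every $\theta$, under sampling from $P=\mu_\theta$, almost surely*
$$Q_n\perp P,\quad\text{and hence}\quad\|Q_n-P\|=1+\|Q_n\|,\qquad\text{for every }n.$$

By the theorem of Baker and Feldman stated in the Appendix, a cascade with algebraic ratios is either lattice or Diophantine. Theorems 1(b) and 2(b) therefore give the following.

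**Corollary 1.** *Let $\mu$ be a singular cascade with algebraic ratios $r_i$ and arbitrary weights and positions. The family $\{\mu_\theta:\theta\in\mathbb R\}$ admits an estimator consistent in total variation if and only if the $r_i$ are not all integer powers of one number.*

**Remark 1.** (Rates.) If $p_i=r_i^D$, then $\mu$ is the normalized Hausdorff measure on a set of dimension $D$, and $\alpha=t/(2t+D)$. For known $\mu$, the proof of (c) is a standard bias–variance calculation, with cuts like those used in quantization [11], and it applies to lattice cascades as well. Thus not knowing $\mu$ costs at most a constant factor in the Diophantine case, and destroys consistency in the lattice case. Parts (a), (b) and (d) contain the conclusions of Theorem 1 in [9].

**Remark 2.** (The Remaining Cascades.) We do not decide the case in which every quotient $\log r_i/\log r_j$ is rational or Liouville and at least one is Liouville. Such ratio vectors form a Lebesgue null set, which contains no algebraic vector.

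**Remark 3.** (Exact Observations.) The maps $\Theta_\iota$ use all the digits of the observations and are not offered as an algorithm. This cannot be avoided. An estimator based on rounded data takes countably many values, so by Lemma 3 it is singular to all but countably many translates of any singular cascade.

### 2.3. Proof of Theorem 1

Part (a) follows from $\beta(\hat P_n,P_n)\le\eta_n=o(n^{-1/2})$ and [10].

(I) *Selection.* Let $\Delta_n=\max_{A\in\mathcal A}|P_n''(A)-P(A)|$. For any candidate $Q$,
$$\|\tilde P-Q\|=2\max_{A\in\mathcal A}|\tilde P(A)-Q(A)|\le4\max_{A\in\mathcal A}|Q(A)-P_n''(A)|\le2\|Q-P\|+4\Delta_n.$$
Hence, as in [17] and Chapter 6 of [5],

$$R_n:=\|\tilde P-P\|\le3\min_Q\|Q-P\|+4\Delta_n.\tag{3}$$

The class $\mathcal A$ has polynomial size and is independent of $P_n''$. Hoeffding's inequality gives $E\Delta_n\le C\sqrt{(\log n)/n}$ and $\Delta_n\to0$ almost surely.

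(II) *Reweighting.* Put
$$V_h=\sum_{I\in\mathcal I_h}|(P_n-P)(I)|,\qquad W_h=V_h+\frac1h\sum_{I\in\mathcal I_h}\int_I|(P_n-P)(I\cap(-\infty,x])|\,dx.$$
We have $\|\tilde P^h-\tilde P\|=\sum_I|P_n(I)-\tilde P(I)|\le V_h+R_n$. Also, $\tilde P^h-P_n$ has mass zero on each $I$, so we may integrate by parts on each $I$ without boundary terms. These two facts give

$$\|\tilde P^h-P\|\le2R_n+V_h,\qquad\beta(\tilde P^h,P_n)\le h(2R_n+W_h).\tag{4}$$

Let $h_n$ be the dyadic number in $(\eta_n/2,\eta_n]$. Then $\hat h\ge h_n$, so $V_{\hat h}\le V_{h_n}$. For every integer $M\ge1$,
$$EV_{h_n}\le\sqrt{2M/(nh_n)}+2P(\mathbb R\setminus[-M,M)).$$
Thus $EV_{h_n}\to0$, and (13) gives $V_{h_n}\to0$ almost surely. Consequently, for every $P$,

$$\|\hat P_n-P\|\le2R_n+o(1)\quad\text{almost surely.}\tag{5}$$

Suppose now that $S(P)\le S<\infty$. By Cauchy–Schwarz on each unit interval, $EW_h\le2S/\sqrt{nh}$. Changing one observation changes $W_h$ by at most $4/n$. By (13), outside an event of probability $O(1/n)$,
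$$W_h\le\frac{2S}{\sqrt{nh}}+\frac{\log n}{\sqrt n}\qquad\text{for all dyadic }h\in[1/n,1].$$
When this holds and $n\ge n_0(S)$, (4) shows that every such $h\le\min\{(\log n)^{-3},\eta_n/(4R_n)\}$ satisfies the constraint defining $\hat h$. So $\hat h$ is at least half this minimum, and
$$V_{\hat h}\le C\frac{(\log n)^{3/2}}{\sqrt n}+C\Big(\frac{R_n\log n}{\sqrt n}\Big)^{1/2}\le R_n+C'\frac{(\log n)^{3/2}}{\sqrt n}.$$
Together with (3) and (4), this yields

$$E\|\hat P_n-P\|\le9E\min_Q\|Q-P\|+C(S)\,n^{-1/2}(\log n)^{3/2}.\tag{6}$$

(III) *Proof of* (b) *and* (d). In (b), remove from the dominating sum all terms singular to $P$. The remaining terms still dominate $P$. Almost surely, every remaining point mass enters the list. So does every remaining singular cascade, by Lemma 1 applied to disjoint blocks of observations. The other terms are dominated by $\nu^1$.

Hence $P\ll\sum_k2^{-k}\nu^k$ almost surely, and $P$ is the norm limit of its absolutely continuous parts with respect to $\nu^1+\dots+\nu^k$. The $f_l$ are dense in $L^1$ of any finite Borel measure. So the minimum in (3) tends to zero, and (5) proves (b).

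For (d), let $p_0$ be the density and $K=K^{(t+1)}$. The usual bias and variance bounds (see Section 2.3 of [9]) give
$$E\|P_{n'}*K_h-p_0\|_1\le Ch^t+(n'h)^{-1/2}\int\big((K^2)_h*p_0\big)^{1/2}dx.$$
For $h\le1$ the integral is at most $3\|K\|_2S(P)$, by Cauchy–Schwarz on unit intervals. Take $h\asymp n^{-1/(2t+1)}$ and apply (6).

(IV) *Proof of* (c). Let $\mu=\mu_{a,p}$. By (2), the numbers $q_i=p_i^{1-\alpha}r_i^{t(1-2\alpha)}$ form a probability vector. For any cut $\mathcal W$ on which $p_wr_w^{2t}\asymp1/n$, it follows that

$$\sum_{w\in\mathcal W}\sqrt{p_w/n}\asymp\sum_{w\in\mathcal W}p_wr_w^t=\sum_{w\in\mathcal W}(p_wr_w^{2t})^\alpha q_w\asymp n^{-\alpha}.\tag{7}$$

The set $\Sigma=\Sigma(\mu,t,L)$ is norm compact by the Arzelà–Ascoli theorem. Each function $P\mapsto P^{k_\iota}\{\Theta_\iota=(a,p)\}$ is norm continuous, and by Lemma 1 one of them is positive at each $P\in\Sigma$. The maximum of finitely many of them is therefore bounded below on $\Sigma$. Using disjoint blocks, we see that $(a,p)$ occurs in $\mathcal R_{n'}$ with probability at least $1-Ce^{-cn}$, uniformly on $\Sigma$.

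Let $t'=\lceil tn'\rceil/n'$, and let $\hat f\mu$ be the estimator in (C3) formed with $t'$ and the true $(a,p)$. It is defined for all samples. For large $n$ it is a candidate on the event just described. The words of its cut have length $O(\log n)$, so $r_w^{t'}\asymp r_w^t$ and (7) applies.

Let $P=f\mu\in\Sigma$. On $J_w$, the function $E\hat f$ is the orthogonal projection of $f$ onto polynomials of degree at most $\lceil t'\rceil$. By Taylor's theorem and orthonormality,
$$\int_{J_w}(E\hat f-f)^2d\mu\le Cp_wr_w^{2t},\qquad E\int_{J_w}(\hat f-E\hat f)^2d\mu\le\frac{(\lceil t'\rceil+1)L}{n'}.$$
Cauchy–Schwarz on each $J_w$ and (7) give
$$E\|\hat f\mu-P\|\le C\sum_w\big(p_wr_w^t+\sqrt{p_w/n}\big)\le Cn^{-\alpha}.$$
Since $S(P)$ is bounded on $\Sigma$ and $\alpha<1/2$, (6) proves the upper bound.

For the lower bound, choose a smooth $\psi$ with compact support in $J^\circ$ such that $\int\psi\,d\mu=0<\int|\psi|\,d\mu$. For signs $\xi_w=\pm1$, put
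$$f_\xi=1+\varepsilon\sum_{w\in\mathcal W(t,n)}\xi_w\,r_w^t\,\psi\circ\phi_w^{-1}.$$
The summands have disjoint supports, so $\|f_\xi-1\|_{C^t}\le C\varepsilon$. For a small fixed $\varepsilon$ we thus have $f_\xi\ge1/2$ and $f_\xi\mu\in\Sigma$. Changing $\xi_w$ changes the measure on $J_w^\circ$ by $2\varepsilon p_wr_w^t\int|\psi|\,d\mu$ in norm. The $\chi^2$-divergence between the two measures is at most $C\varepsilon^2p_wr_w^{2t}\le C\varepsilon^2/n$, so the overlap of their $n$-fold products is bounded below. Averaging over $\xi$ and summing over $w$, as in Assouad's lemma ([5], Chapter 15), bounds the maximal risk below by $c\sum_wp_wr_w^t$. By (7), this proves (c). □

It remains to prove that the dominating measure can be found. The idea is as follows. A wrong parameter displaces the small intervals $J_w$. Measured in units of the length of $J_w$, this displacement is spread out, because the Diophantine condition makes those lengths nearly continuously distributed. The displaced observation is then unlikely to fall in the thin set that carries the cascade.

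**Lemma 1.** *There is a sequence of Borel maps $\Theta_\iota$ from $\mathbb R^{k_\iota}$ to the set of cascade parameters with the following property. If $\mu_{a,p}$ is singular and Diophantine, and the probability measure $P$ is not singular to it, then*
$$P^{k_\iota}\{\Theta_\iota=(a,p)\}>0\qquad\text{for some }\iota.$$

**Proof.** (I) *Countably many tests.* Fix integers $m,j_0\ge2$ and $N\ge1$, a vector $g\in\mathbb Q^m$, a rational $\kappa>0$, and a compact set $A'$ that is the intersection of $A_m$ with a closed rational box. There are countably many such choices. Let $\mathcal V_\ell$ be the set of words $v$ of length $\ell$ with $\sum_ig_{v_i}\ge0$, and put $\ell_j=\lceil\kappa\log j\rceil$. For $b\in A_m$ define
$$E_j(b)=\bigcup\big\{J^b_{wv}:\ r^b_{\min}e^{-j}\le r_w^b\le e^{-j},\ v\in\mathcal V_{\ell_j}\big\}.$$
Let $k=4mN$ and $z\in\mathbb R^k$. Say that $b$ *passes test $j$* if at most $N$ coordinates of $z$ lie outside $E_j(b)$. Let $\Gamma(z)$ be the set of $b\in A'$ that pass all tests $j\ge j_0$.

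For $b\in A'$, each test involves finitely many words and closed conditions. So $\{(z,b):b\in\Gamma(z)\}$ is closed. As $A'$ is compact, $\{z:\Gamma(z)\ne\emptyset\}$ is closed, and the maximum of each coordinate over $\Gamma(z)$ is upper semicontinuous on it. Hence there is a Borel map from $\mathbb R^k$ to $A_m$ that returns $b$ whenever $\Gamma(z)=\{b\}$.

Now fix a singular Diophantine $\mu=\mu_{a,p}$. Constants may depend on $(a,p)$, and symbols without a superscript refer to $a$. Since $p\ne r$ and $\sum r_i\le1$, Jensen's inequality gives $\sum p_i\log(p_i/r_i)>0$. Taking rational $g_i$ slightly below $\log(p_i/r_i)$, we get $\sum p_ig_i>0$ and $\sum r_ie^{g_i}<1$. Then, for some $c_0>0$ and all $\ell$,

$$\sum_{v\in\mathcal V_\ell}r_v\le\Big(\sum_ir_ie^{g_i}\Big)^\ell\le e^{-c_0\ell},\qquad\sum_{|v|=\ell,\ v\notin\mathcal V_\ell}p_v\le e^{-c_0\ell},\tag{8}$$

the second bound by Hoeffding's inequality. With $\gamma\in(0,1/2]$ from Lemma 2 below, fix $\kappa$ so that $\kappa\log m\le\gamma/2$, and put $\sigma=\frac12\min(c_0\kappa,1/2)$.

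(II) *Dependence on the parameter.* Let $|\cdot|$ be the maximum norm on $\mathbb R^{2m}$. For $b$ in a small ball of $\mathbb R^{2m}$ around $a$, the coefficients of $\phi_i^b(x)=r_i^bx+d_i^b$ are smooth in $b$, and $c\le r_i^b\le\bar r<1$. In the series
$$\pi^b(\omega)=\sum_{l\ge0}r^b_{\omega|l}\,d^b_{\omega_{l+1}},$$
the $l$th term depends on the first $l+1$ letters only. Its derivatives in $b$ of order at most two are $O((l+1)^2\bar r^{\,l})$. Hence, uniformly in $\omega$,

$$\pi^b(\omega)-\pi(\omega)=\langle D(\omega),b-a\rangle+O(|b-a|^2).\tag{9}$$

Here $D$ is bounded, and $|D(\omega)-D(\omega')|\le Ce^{-cl}$ if $\omega|l=\omega'|l$. Moreover, $r_w^b/r_w=1+O(|w|\,|b-a|)$ as long as $|w|\,|b-a|\le1$.

Since $\pi^b(i11\dots)=b_{2i-1}$ and $\pi^b(imm\dots)=b_{2i}$, every coordinate unit vector is a value of $D$. By continuity there are words $u_1,\dots,u_{2m}$ such that

$$|\langle D(\omega),y\rangle|\ge|y|/2\qquad\text{if }\omega\text{ begins with }u_i\text{ and }|y_i|=|y|.\tag{10}$$

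(III) *One observation against nearby parameters.* Put $\varepsilon_j=j^{-\sigma}e^{-j}$. Partition the shell
$$\{b\in A_m:\varepsilon_{j+1}<|b-a|\le\varepsilon_j\}$$
into $O(j^{2m})$ cells of diameter at most $e^{-j}/j$. Fix a cell $B$ and a point $b_0\in B$. Put $y=e^j(b_0-a)$, so that $|y|\asymp j^{-\sigma}$, and choose $i=i(B)$ with $|y_i|=|y|$. Let $Z=\pi(\omega)$, where $\omega$ is conditioned to begin with $u_i$.

We claim that there is $c_1>0$ such that, for all large $j$ and all $B$, outside an event of probability at most $j^{-c_1}$,

$$Z\notin E_j(b)\qquad\text{for every }b\in B.\tag{11}$$

Write $\omega=w\omega'$, where $w$ is the shortest prefix with $r_w\le e^{-j}$. Put $s=e^{-j}/r_w$ and $Z'=\pi(\omega')$. Then $|w|\asymp j$ and $1\le s\le1/r_{\min}$. For large $j$, $Z'$ has law $\mu$ and is independent of $w$. Let $\omega^*$ consist of the first $\lfloor\sqrt j\rfloor$ letters of $\omega$ followed by ones, and put $\zeta=\langle D(\omega^*),y\rangle$. By (10), $|\zeta|\asymp j^{-\sigma}$. By (II), uniformly in $b\in B$ and in $\omega$,

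$$(\phi_w^b)^{-1}(Z)=\pi^b(\omega')-\frac{\pi^b(\omega)-\pi(\omega)}{r_w^b}=Z'-s\zeta+O(1/j).\tag{12}$$

The intervals $J_{11\dots1}$ and $J_{mm\dots m}$ show that $\mu$ gives mass $O(x^c)$ to the $x$-neighborhood of the endpoints of $J$. So by (12), outside an event of probability $O(j^{-c\sigma})$, the point $Z$ is interior to $J_w^b$ for all $b\in B$.

Suppose this holds and (11) fails. Then $Z\in J^b_{w'v}$ for some $b\in B$, some $v\in\mathcal V_{\ell_j}$ and some $w'$ with $r^b_{w'}\asymp e^{-j}$. One of $w,w'v$ is a prefix of the other, and the same is then true of $w,w'$. Since $r_w^b\asymp r^b_{w'}$, the lengths of $w$ and $w'$ differ by at most a constant $C_0$. For large $j$ it follows that $w'v=wv'$, where $v'$ arises from $v$ by deleting or adding at most $C_0$ initial letters.

Let $\mathcal V'$ be the set of all words that arise in this way from $\mathcal V_{\ell_j}$. By (8) and the choice of $\kappa$,
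$$\#\mathcal V'\le Cj^{\gamma/2},\qquad\sum_{v'\in\mathcal V'}r_{v'}\le Cj^{-c_0\kappa}.$$
The left side of (12) belongs to $J^b_{v'}$, whose endpoints are within $O(\varepsilon_j)$ of those of $J_{v'}$ by (9). Therefore $Z'-s\zeta\in F_j$, where $F_j$ is the $C/j$-neighborhood of $\bigcup_{v'\in\mathcal V'}J_{v'}$. This set is nonrandom and does not depend on $b$. It is a union of at most $Cj^{\gamma/2}$ intervals, of total length at most
$$C(j^{-c_0\kappa}+j^{\gamma/2-1})\le Cj^{-2\sigma}.$$

Condition on $Z'$ and on the first $\lfloor\sqrt j\rfloor$ letters. This fixes $\zeta$, and $s$ then has the law of $s(x)$ in Lemma 2 for some $x\in[j/2,j]$. The event $Z'-s\zeta\in F_j$ confines $s$ to at most $Cj^{\gamma/2}$ intervals of total length at most $Cj^{-\sigma}$. By Lemma 2, its probability is at most
$$C(\log j)^m\big(j^{-\sigma}+j^{-\gamma/2}\big).$$
This proves the claim.

(IV) *All scales at once.* For each $i\le2m$ draw a group of $2N$ points from $\mu(\cdot\mid J_{u_i})$, all independently, and let $z$ be the resulting vector in $\mathbb R^k$. By (8), for large $j$ each point lies outside $E_j(a)$ with probability at most $j^{-c_0\kappa}$. So $a$ fails test $j$ with probability at most $2^kj^{-c_0\kappa N}$.

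If some $b$ in a cell $B$ passes test $j$, then at least $N$ points of group $i(B)$ violate (11). So, outside an event of probability at most $Cj^{2m}4^Nj^{-c_1N}$, no point of the $j$th shell passes test $j$.

Choose $N$ so large that both bounds are summable in $j$. By the Borel–Cantelli lemma, almost surely there is $j_0$ such that $a$ passes all tests $j\ge j_0$, while every $b\in A_m$ with $0<|b-a|\le\varepsilon_{j_0}$ fails one of them. Then $\Gamma(z)=\{a\}$ for a small enough $A'$ containing $a$. Thus, for $\mu^k$-almost every $z\in\prod_iJ_{u_i}^{2N}$, one of the maps from (I) returns $a$.

(V) *General $P$.* There is a Borel set $G$ with $\mu(G)>0$ and $\mu|_G\ll P$. By martingale convergence, some word $w$ satisfies $\mu(G\mid J_w)>1-\min_ip_{u_i}$. Then $\mu(G\cap J_{wu_i})>0$ for every $i$.

Let affine maps act on parameters coordinatewise. We have $E_j(\phi_w(b))=\phi_w(E_j(b))$. By (IV), for $\mu^k$-almost every $z\in\prod_iJ_{wu_i}^{2N}$, one of the maps from (I) therefore returns $a'=\phi_w(a)$. Since $\phi_i^{a'}=\phi_w\circ\phi_i\circ\phi_w^{-1}$, we have $a=(\phi_w^{a'})^{-1}(a')$. Once $a$ is known, $p$ is almost surely the vector of letter frequencies in the code of the first coordinate of $z$.

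For each map from (I) and each word $w$, compose these Borel operations, returning a fixed default parameter where they do not produce a valid one. Enumerate the resulting maps as $(\Theta_\iota)$. The family is countable and does not depend on $(a,p)$. One of its members equals $(a,p)$ on a subset of $G^k$ of positive $\mu^k$-measure, and this subset has positive $P^k$-measure. □

The next bound is an elementary substitute for the quantitative renewal theorem in [14].

**Lemma 2.** *Let $\mu_{a,p}$ be Diophantine and let the letters of $\omega$ be i.i.d. with law $p$. Let $w$ be the shortest prefix with $r_w\le e^{-x}$, and put $s(x)=e^{-x}/r_w$. There are $C$ and $\gamma\in(0,1/2]$ such that, for all $x\ge2$ and all intervals $I$,*
$$\Pr(s(x)\in I)\le C(\log x)^m\big(|I|+x^{-\gamma}\big).$$

**Proof.** We may assume that $x$ is large and that $\lambda=\log r_1/\log r_2$ satisfies (1). Let $\mathbf N=(N_1,\dots,N_m)$ count the letters of $w$. Then $|w|\asymp x$ and
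$$\log s(x)=\sum_iN_i\log(1/r_i)-x=O(1).$$
Apply Hoeffding's inequality to all prefixes of length at most $Cx$. Outside an event of probability $O(1/x)$, we get $|N_i-p_i|w||\le\sqrt x\log x$ for all $i$. With the preceding display, this determines $|w|$ up to $O(\sqrt x\log x)$. It therefore places $\mathbf N$ in a nonrandom cube with integer side $M\asymp\sqrt x\log x$.

The probability of any one value of $\mathbf N$ is at most a multinomial probability with at least $cx$ trials, and hence at most $Cx^{-(m-1)/2}$. It remains to count the values in the cube for which $s(x)\in I$.

Fix $N_3,\dots,N_m$. The logarithm is 1-Lipschitz on $[1,\infty)$, so $N_1\lambda+N_2$ must lie in a given interval of length at most $C|I|$. By Dirichlet's theorem there is a reduced fraction $k/q$ with $q\le M$ and $|q\lambda-k|\le1/M$. By (1), $q\ge cM^{1/\tau}$. Let $N_1$ run through $q$ consecutive integers and $N_2$ through $\mathbb Z$. The numbers $N_1\lambda+N_2$ then lie within $1/q$ of distinct points of a translate of $q^{-1}\mathbb Z$, so at most $Cq|I|+3$ of them fall in the interval.

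The total count is thus at most $CM^{m-1}(|I|+1/q)$. This proves the lemma with $\gamma=1/(2\tau)$. □

### 2.4. Proof of Theorem 2

(I) For (a), let $\hat\mu_n$ be the first entry of $\mathcal R_n$ whose distribution function is uniformly within $n^{-1/3}$ of that of $P_n$. Put $\hat\mu_n=P_n$ if there is no such entry. By Lemma 1, $P$ almost surely enters the list. The finitely many entries before its first occurrence are eventually rejected, by the Glivenko–Cantelli theorem. The entry $P$ is eventually accepted, by the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma.

(II) For (b), fix $n$ and let $Z=(Z_1,\dots,Z_n)$ be a sample from $\mu$. Adding $\theta$ to each coordinate gives a sample $Z+\theta$ from $\mu_\theta$. The set $\{(z,\theta):Q_n(z)\not\perp\mu_\theta\}$ is Borel, because the overlap of two finite positive measures is the limit of their overlaps on the partitions $\mathcal I_h$.

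Write $Z=Y+T$ as in Lemma 4 below. Tonelli's theorem and the substitution $y=\theta+T$ give
$$\int\Pr\big(Q_n(Z+\theta)\not\perp\mu_\theta\big)\,d\theta=\int\Pr\big(Q_n(Y+y)\not\perp\mu_{y-T}\big)\,dy.$$
Fix $y$ and condition on the $\sigma$-field $\mathcal G$ of Lemma 4. The measure $Q_n(Y+y)$ is then fixed. By Lemma 3, the event on the right confines $T$ to a countable set, and by Lemma 4 that set has conditional probability zero. So the integral vanishes. A union over $n$ completes the proof. □

Two lemmas were used. Under strong separation, results of the type of the first are due to Elekes, Keleti and Máthé [6]. The conditioning in the second resembles the disintegration of self-similar measures in [8].

**Lemma 3.** *Let $\mu$ be a singular cascade. Every $\Lambda\in M(\mathbb R)$ is singular to $\mu_\theta$ for all but countably many $\theta$.*

**Proof.** We first show that there are $v_0,c_2>0$ such that
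$$\|\mu-\mu_u\|\ge c_2\qquad\text{whenever }0<|u|\le v_0.$$
Put $O_v=J^\circ\cap(J^\circ+v)$ and $\Psi(v)=|\mu-\mu_v|(O_v)$. Testing against continuous functions of compact support shows that $\Psi$ is lower semicontinuous.

Suppose $\Psi(v_k)=0$ for a sequence $0\ne v_k\to0$. For each smooth $\psi$ with compact support in $J^\circ$, we then have $\int(\psi(x+v_k)-\psi(x))\,d\mu(x)=0$ for large $k$. Hence $\int\psi'\,d\mu=0$, which would make $\mu$ uniform on $J$. So $\Psi>0$ on some set $\{0<|v|\le v_0\}$. Let $c_2>0$ be its minimum on $\{r_{\min}v_0\le|v|\le v_0\}$.

Given $0<|u|\le v_0$, take the cut of shortest prefixes $w$, possibly empty, with $|u|/r_w\ge r_{\min}v_0$. These words also satisfy $|u|/r_w\le v_0$. The sets $J_w^\circ\cap(J_w^\circ+u)$ are disjoint, and self-similarity gives
$$\|\mu-\mu_u\|\ge\sum_wp_w\Psi(u/r_w)\ge c_2.$$

Now suppose that $\mu_\theta\not\perp\Lambda$ for uncountably many $\theta$. For each of them, martingale convergence gives a word $w$ such that $\mu(\cdot\mid J_w)_\theta$ is within $c_2/4$ of the subspace $L^1(|\Lambda|)$ of $M(\mathbb R)$. Uncountably many of these $\theta$ share the same $w$ and lie in one interval of length $r_wv_0$. Since $L^1(|\Lambda|)$ is separable, two of them, $\theta\ne\theta'$, give measures at distance less than $c_2$. But that distance equals $\|\mu-\mu_{(\theta-\theta')/r_w}\|\ge c_2$, a contradiction. □

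**Lemma 4.** *Let $Z_1,\dots,Z_n$ be i.i.d. from a lattice cascade. There are a $\sigma$-field $\mathcal G$, $\mathcal G$-measurable variables $Y_1,\dots,Y_n$, and a real variable $T$ whose conditional law given $\mathcal G$ almost surely has no atoms, such that $Z_l=Y_l+T$ for all $l$.*

**Proof.** Write $Z_l=\pi(\omega^l)$ with independent codes, and read each code in consecutive pairs of letters. There is $\rho\in(0,1)$ such that $r_ir_j=\rho^{k_{ij}}$, where the $k_{ij}$ are positive integers with greatest common divisor $1$. Say that a code *visits level $k$* if it has a prefix $w$ of even length with $r_w=\rho^k$.

By the discrete renewal theorem ([7], Chapter XIII), the probability $u_k$ of visiting level $k$ has a positive limit. The levels visited by all $n$ codes form a renewal process, which is recurrent because $\sum_ku_k^n=\infty$. Call such a level *free* if all $n$ codes continue from it with the pair $12$, or all with the pair $21$. The codes start afresh at every common level, so the set $\mathcal S$ of free levels is almost surely infinite.

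Consider the map that exchanges $12$ and $21$ in all codes at level $k$ if that level is free, and does nothing otherwise. Since $p_{12}=p_{21}$ and $r_{12}=r_{21}$, it is a measure-preserving involution that leaves $\mathcal S$ unchanged. Replacing $12$ by $21$ at a free level $k$ moves every $Z_l$ by the same amount $d_0\rho^k$, where $d_0=\phi_{21}(0)-\phi_{12}(0)>0$.

Set the pairs at all free levels to $12$. Let $\mathcal G$ be generated by the resulting codes, and let $Y_l$ be the points they code. Then $\mathcal S$ is $\mathcal G$-measurable and
$$Z_l=Y_l+T,\qquad T=d_0\sum_{k\in\mathcal S}\xi_k\rho^k,$$
where $\xi_k\in\{0,1\}$ records the original pair. Given $\mathcal G$, the law of $(\xi_k)_{k\in\mathcal S}$ is invariant under changing any one coordinate, so these are independent fair bits.

Choose an infinite subset of $\mathcal S$ along which $\rho^k$ decreases by a factor of at least $3$ at each step. Given the other bits, $T$ is an injective function of the chosen ones. Hence its conditional law has no atoms. □

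### 2.5. Appendix: Two Classical Inequalities

*Bounded differences* ([5], Chapter 2). If a function $F$ of $n$ independent variables changes by at most $b/n$ when one variable is changed, then for $x>0$,

$$\Pr(F\ge EF+x)\le\exp(-2nx^2/b^2).\tag{13}$$

*Linear forms in logarithms* (Baker and Feldman; see [1], Theorem 3.1). If $r,r'\in(0,1)$ are algebraic and $\log r/\log r'$ is irrational, there is $C=C(r,r')$ such that
$$|q\log r-k\log r'|\ge\max(2,q,|k|)^{-C}$$
for all integers $q\ge1$ and $k$. In particular, $\log r/\log r'$ satisfies (1).
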